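\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\II{\boldsymbol{I}}
\def\JJ{\boldsymbol{J}}
\def\pp{\boldsymbol{p}}
\def\qq{\boldsymbol{q}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}}
\def\xxi{\boldsymbol{\xi}}
\def\BBB{\mathcal{B}}
\def\PPP{\mathcal{P}}
\def\PP{\mathbb{P}}
\def\Id{\mathrm{Id}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Minimal strongly Rayleigh distributions\\ need not be $\Sigma$-countermonotonic}
\author{Claude}
\date{Autonomous unpublished manuscript}
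\maketitle

\begin{abstract}
We ask whether every strongly Rayleigh Bernoulli distribution lies above, in the supermodular order, one that is both strongly Rayleigh and $\Sigma$-countermonotonic. A $\Sigma$-countermonotonic lower bound always exists, but we show that in every dimension $d\geq7$ it may be impossible to choose it strongly Rayleigh, or even Rayleigh. The counterexample is built from the V\'amos matroid. It remains a counterexample for the weaker order generated by directionally convex functions of two disjoint partial sums. For this weaker order, we prove that every determinantal distribution with a Hermitian kernel does have a strongly Rayleigh $\Sigma$-countermonotonic lower bound, and we construct it.
\end{abstract}

\noindent\textbf{MSC2020 subject classification}: Primary 60E15, 60E05; secondary 05B35, 62H05.

\section{Introduction}

Bernoulli vectors with given means and an almost constant sum appear in sampling, in randomized rounding and in risk aggregation. Two requirements are usually placed on them. The first is that the sum varies as little as the means allow. This is $\Sigma$-countermonotonicity, the notion of extremal negative dependence of \cite{puccetti}. The second is that the components are negatively dependent in a robust sense, and the strongest of the standard conditions is the strongly Rayleigh property of \cite{bbl}.

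The two requirements are studied together by Cossette, Marceau, Mutti and Semeraro in \cite{cmms}. Formally, let $\BBB_d(\pp)$ be the Fr\'echet class of $d$-dimensional Bernoulli distributions with mean vector $\pp$, and let $\BBB_d^\Sigma(\pp)$ be its $\Sigma$-countermonotonic part. It is proved in \cite{cmms} that $\BBB_d^\Sigma(\pp)$ is an antichain for the supermodular order $\preceq_{sm}$ and that its element of maximum entropy is strongly Rayleigh. It is also observed there, using an example of \cite{frostig}, that a distribution in $\BBB_d(\pp)$ need not lie above any element of $\BBB_d^\Sigma(\pp)$. This suggests the following question.

\begin{quote}
\emph{Given a strongly Rayleigh vector $\II$, is there a strongly Rayleigh and $\Sigma$-countermonotonic vector $\JJ$ such that $\JJ\preceq_{sm}\II$?}
\end{quote}

Equivalently, are the minimal strongly Rayleigh distributions of a Fr\'echet class exactly the $\Sigma$-countermonotonic ones? In the language of sampling, a positive answer would replace any strongly Rayleigh design of integer expected size by a strongly Rayleigh design of fixed size, with the same inclusion probabilities and no increase in any supermodular cost. Conditioning on the size does not achieve this, because in general it changes the means.

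The answer is positive if $\II$ has independent components, and also if $\II$ is exchangeable; see Theorem 4.2 and Propositions 4.4 and 5.1 of \cite{cmms}. Chains of exchangeable strongly Rayleigh distributions that descend towards extremal negative dependence are constructed in \cite{cmms2}. We have not found the general question in the literature.

Our first result, Proposition~\ref{prop:exists}, is that every strongly Rayleigh vector lies above some $\Sigma$-countermonotonic vector. Example~\ref{ex:NA} shows that negative association is not sufficient for this.

Our main result, Theorem~\ref{thm:main}, answers the question in the negative. We exhibit a strongly Rayleigh vector of dimension seven none of whose $\Sigma$-countermonotonic lower bounds is even Rayleigh. This remains true for an order $\preceq_\Sigma$, weaker than $\preceq_{sm}$, that only tests pairs of disjoint partial sums. Consequently, there is a minimal strongly Rayleigh distribution whose sum takes three values. Corollary~\ref{cor:robust} shows that the obstruction is stable under perturbation. It occurs with full support in every dimension $d\geq7$ and with an integer mean sum in every dimension $d\geq8$. It also occurs, in a suitable dimension, with all means equal to $p$, for all but finitely many $p$.

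Our third result, Theorem~\ref{thm:det}, shows that the answer for $\preceq_\Sigma$ is positive when $\II$ is determinantal with a Hermitian kernel. The existence of such a lower bound is therefore a probabilistic property that all these determinantal vectors have and that some strongly Rayleigh vectors lack.

The counterexample uses the V\'amos matroid, whose basis polynomial was proved to be stable in \cite{ww}. In \cite{branden11} this polynomial is used to show that a stable polynomial need not have a power with a definite determinantal representation. That result does not decide our question, since the lower bounds that we must exclude are arbitrary Rayleigh distributions. We use instead a quantitative inequality, Lemma~\ref{lem:vamos}, which we derive from the coefficient relations of \cite{branden07,bd}. The determinantal construction combines the spectral mixture of \cite{hkpv} with the minor lift of \cite{bksss}, and the new ingredient is the comparison in Lemma~\ref{lem:two}. Earlier ways of fixing the size of a determinantal sample include conditioning, which preserves the means only asymptotically \cite{bat}, and the direct use of projection kernels \cite{lm}.

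Sections~\ref{sec:neg} and~\ref{sec:ext} collect the notions of negative dependence and of extremal negative dependence that we need, and prove Proposition~\ref{prop:exists}. Section~\ref{sec:main} contains the counterexample and its consequences. Section~\ref{sec:det} treats determinantal distributions.

\section{Negative dependence}\label{sec:neg}

We identify a point of $\{0,1\}^d$ with the set of its nonzero coordinates. Thus a Bernoulli vector $\II$ is also a random subset of $\{1,\dots,d\}$, and its probability mass function (pmf) is a function $f(T)$ of subsets. We write $S_\Lambda(\II)=\sum_{j\in\Lambda}I_j$, $S(\II)=\sum_{j=1}^d I_j$ and $p_\bullet=\sum_{j=1}^dp_j$. Properties are attributed to vectors and to their pmfs interchangeably.

\subsection{Dependence orders}

A function $\phi\colon\{0,1\}^d\to\mathbb R$ is supermodular if
\[
\phi(T\cup\{i,j\})-\phi(T\cup\{i\})-\phi(T\cup\{j\})+\phi(T)\geq0
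\]
for all $T$ and all distinct $i,j\notin T$. It is strictly supermodular if all these inequalities are strict. We write $\JJ\preceq_{sm}\II$ if $E[\phi(\JJ)]\leq E[\phi(\II)]$ for every supermodular $\phi$.

A vector is negatively associated (NA) if increasing functions of disjoint sets of its components have non-positive covariance. An NA vector lies below the independent vector with the same means in the order $\preceq_{sm}$, see \cite{cv}.

\begin{lemma}\label{lem:strict}
If $\JJ\preceq_{sm}\II$ and $E[\phi_0(\JJ)]=E[\phi_0(\II)]$ for a strictly supermodular $\phi_0$, then $\JJ$ and $\II$ have the same pmf.
\end{lemma}

\begin{proof}
For any function $\psi$, both $\phi_0+\varepsilon\psi$ and $\phi_0-\varepsilon\psi$ are supermodular when $\varepsilon>0$ is small. Hence $E[\psi(\JJ)]=E[\psi(\II)]$.
\end{proof}

A function $\varphi\colon\mathbb Z^2\to\mathbb R$ is directionally convex if
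\[
\varphi(x+e+e')-\varphi(x+e)-\varphi(x+e')+\varphi(x)\geq0
\]
for all $x\in\mathbb Z^2$ and all $e,e'\in\{(1,0),(0,1)\}$, including $e=e'$; see \cite{ss}. Since $\Sigma$-countermonotonicity is a condition on pairs of partial sums, the following order is adapted to it.

\begin{definition}
We write $\JJ\preceq_\Sigma\II$ if
\[
E\big[\varphi(S_\Lambda(\JJ),S_{\Lambda'}(\JJ))\big]\leq E\big[\varphi(S_\Lambda(\II),S_{\Lambda'}(\II))\big]
\]
for all disjoint $\Lambda,\Lambda'\subseteq\{1,\dots,d\}$ and all directionally convex $\varphi$.
\end{definition}

\begin{lemma}\label{lem:order}
If $\JJ\preceq_{sm}\II$, then $\JJ\preceq_\Sigma\II$. If $\JJ\preceq_\Sigma\II$, then the following statements hold.
\begin{enumerate}
\item $\JJ$ and $\II$ have the same means.
\item Each $S_\Lambda(\JJ)$ is smaller than $S_\Lambda(\II)$ in the convex order. In particular, if $S_\Lambda(\II)$ takes its values in an interval, so does $S_\Lambda(\JJ)$.
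\item $\PP(\JJ\supseteq T)\leq\PP(\II\supseteq T)$ and $\PP(\JJ\subseteq T)\leq\PP(\II\subseteq T)$ for every $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\varphi$ is directionally convex, then $\varphi(S_\Lambda,S_{\Lambda'})$ is supermodular. For the three statements, use convex functions of one partial sum. In the third, these are $(S_T-|T|+1)_+$ and $(1-S_{T^c})_+$.
\end{proof}

\subsection{Rayleigh and strongly Rayleigh properties}

A polynomial is stable if it does not vanish when all its variables have positive imaginary part. Products of stable polynomials are stable. Differentiation, substitution of a real number for a variable, and limits in bounded degree produce polynomials that are stable or zero; see \cite{wagner}. The probability generating function (pgf) of $\II$ is $\PPP_{\II}(\zz)=E[\prod_jz_j^{I_j}]$. For a polynomial $\PPP$ and $i\neq j$, let
\[
\Delta_{ij}\PPP=\partial_i\PPP\,\partial_j\PPP-\PPP\,\partial_i\partial_j\PPP .
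\]

\begin{definition}
The vector $\II$ is strongly Rayleigh if $\PPP_{\II}$ is stable. It is Rayleigh if $\Delta_{ij}\PPP_{\II}\geq0$ on $(0,\infty)^d$ for all $i\neq j$, that is, if $\partial_i\partial_j\log\PPP_{\II}\leq0$ there.
\end{definition}

Strongly Rayleigh vectors are Rayleigh, by Theorem 5.6 of \cite{branden07}. Both classes are closed under limits and under marginalization. We use the following facts from \cite{bbl} about a strongly Rayleigh vector $\II$.
\begin{enumerate}
\item[(R1)] $\II$ is NA (Theorem 4.9).
\item[(R2)] The pgf of $S(\II)$ has only real zeros, so the values of $S(\II)$ form an interval of integers. If $k$ and $k+1$ are two of them, the law of $\II$ given $S(\II)=k$ is stochastically dominated by its law given $S(\II)=k+1$ (Theorem 4.19).
\end{enumerate}

\section{Extremal negative dependence}\label{sec:ext}

A vector is $\Sigma$-countermonotonic if $S_\Lambda$ and $S_{\Lambda^c}$ are countermonotonic for every $\Lambda$. We recall Theorems 4.1, 4.2 and 5.1 of \cite{cmms}. Means equal to $0$ or $1$ are included by discarding the constant components.

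\begin{theorem}[\cite{cmms}]\label{thm:cmms}
A vector in $\BBB_d(\pp)$ is $\Sigma$-countermonotonic if and only if its sum takes values in $\{m,m+1\}$, where $m=\lfloor p_\bullet\rfloor$. The class $\BBB_d^\Sigma(\pp)$ is an antichain for $\preceq_{sm}$, and its pmf of maximum entropy is strongly Rayleigh.
\end{theorem}

By Lemma~\ref{lem:order}, a lower bound of a $\Sigma$-countermonotonic vector is $\Sigma$-countermonotonic. Hence all elements of $\BBB_d^\Sigma(\pp)$ are minimal in $(\BBB_d(\pp),\preceq_{sm})$. The next proposition shows that no other strongly Rayleigh pmf is minimal in the whole Fr\'echet class.

\begin{proposition}\label{prop:exists}
For every strongly Rayleigh $\II\in\BBB_d(\pp)$, there is $\JJ\in\BBB_d^\Sigma(\pp)$ such that $\JJ\preceq_{sm}\II$.
\end{proposition}

\begin{proof}
Let $l,\dots,r$ be the values of $S(\II)$. By (R2) and Strassen's theorem, there is a random chain $C_l\subset\dots\subset C_r$ in which $C_k$ has the law of $\II$ given $S(\II)=k$. Let $N$ be independent of the chain and distributed as $S(\II)$. Then $C_N$ has the law of $\II$.

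Condition on the chain. The vector $C_N$ is then comonotonic, so it is the greatest element of its Fr\'echet class $\BBB_d(\qq)$ for $\preceq_{sm}$, see \cite{tchen}. The vector $\qq$ depends on the chain, but $q_\bullet=E[N]=p_\bullet$ does not. Choose the conditional law of $\JJ$ in $\BBB_d^\Sigma(\qq)$. Averaging over the chain gives $\JJ\preceq_{sm}\II$, and $S(\JJ)\in\{m,m+1\}$ with $m=\lfloor p_\bullet\rfloor$.
\end{proof}

The hypothesis cannot be weakened to negative association.

\begin{example}\label{ex:NA}
Let $I_1,I_2,I_3$ be independent with mean $1/2$, and let $I_4$ be the indicator of $I_1+I_2+I_3\leq1$. To check that $\II$ is NA, consider increasing functions $h_1,h_2$ of disjoint sets of components $\Lambda_1,\Lambda_2$, where we may assume $4\notin\Lambda_2$. Given the components in $\{1,2,3\}\setminus\Lambda_2$, the function $h_1$ is decreasing in those of $\Lambda_2$. Harris' inequality then gives $E[h_1h_2]\leq E[h_1]E[h_2]$.

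The sum of $\II$ takes the values $1,2,3$, so $\II$ is not $\Sigma$-countermonotonic. On the other hand, $L=I_1+I_2+I_3+2I_4$ takes only the values $2$ and $3$. The function $(L-2)(L-3)$ is non-negative and strictly supermodular on $\{0,1\}^4$, and it vanishes on the support of $\II$. By Lemma~\ref{lem:strict}, no other pmf lies below that of $\II$.
\end{example}

\section{Main results}\label{sec:main}

This section shows that the lower bound in Proposition~\ref{prop:exists} cannot always be chosen strongly Rayleigh. Let
\[
A=\{1,2\},\qquad B=\{3,4\},\qquad C=\{5,6\},\qquad D=\{7,8\}.
\]
The letters $a,b,c$ denote elements of $A,B,C$ respectively, and juxtaposition denotes union. For example, $Abc=A\cup\{b,c\}$. The bases of the V\'amos matroid are the four-element subsets of $\{1,\dots,8\}$ other than
\begin{equation}\label{eq:five}
AC,\qquad BC,\qquad AD,\qquad BD,\qquad CD.
\end{equation}
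Notice that $AB$ is a basis. Let $V(z_1,\dots,z_8)$ be the sum of $\prod_{j\in Q}z_j$ over all bases $Q$. Wagner and Wei \cite{ww} proved that $V$ is stable.

\subsection{An inequality for $\Sigma$-countermonotonic Rayleigh pmfs}

In this subsection, $g$ is a Rayleigh pmf on $\{0,1\}^7$ supported on sets of size three and four. We complete the sets of size three with the element $8$, and define
\[
\br{Q}=g(Q\setminus\{8\}),\qquad Q\subset\{1,\dots,8\},\quad |Q|=4.
\]
The first lemma is a version of known relations. For stable polynomials, see \cite{branden07} and \cite{bd}; the extension of the equality case to Rayleigh polynomials is noted in \cite{ann}. We give the proof because the element $8$ is not a coordinate of $g$.

\begin{lemma}\label{lem:three}
For distinct $u,v,i,j,k,l\in\{1,\dots,8\}$,
\begin{equation}\label{eq:three}
\sqrt{\br{uvij}\br{uvkl}}\leq\sqrt{\br{uvik}\br{uvjl}}+\sqrt{\br{uvil}\br{uvjk}} .
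\end{equation}
In particular, if one of the three products vanishes, the other two are equal.
\end{lemma}

\begin{proof}
The inequality is unchanged when $\{i,j\}$ and $\{k,l\}$ are exchanged, so assume $8\notin\{i,j\}$. If $\PPP$ is the pgf of $g$, then
\[
H(z_1,\dots,z_8):=\sum_Q\br{Q}\prod_{r\in Q}z_r=z_8^4\,\PPP(z_1/z_8,\dots,z_7/z_8).
\]
Hence $\Delta_{ij}H\geq0$ on $(0,\infty)^8$. Set $z_u=z_v=t$, and set the two variables not indexed by $u,v,i,j,k,l$ equal to $1/t$. As $t\to\infty$, the polynomial $t^{-2}H$ converges to $\sum\br{uvrs}z_rz_s$, where the sum runs over the pairs $\{r,s\}\subset\{i,j,k,l\}$. Therefore, for all $z_k,z_l>0$,
\[
\big(\br{uvik}z_k+\br{uvil}z_l\big)\big(\br{uvjk}z_k+\br{uvjl}z_l\big)\geq\br{uvij}\br{uvkl}\,z_kz_l .
\]
Dividing by $z_kz_l$ and taking the infimum over $z_k/z_l$ gives \eqref{eq:three}. The last statement follows by permuting $i,j,k,l$.
\end{proof}

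For four lines in projective space, coplanarity of five pairs forces coplanarity of the sixth, apart from degenerate cases. This is why the V\'amos matroid is not representable. For a Rayleigh pmf, the same five conditions give an upper bound on $\br{AB}$.

\begin{lemma}\label{lem:vamos}
Suppose that $\br{Q}=0$ for the five sets in \eqref{eq:five}. If $a,b,c$ are such that $\br{Ca8}\br{Dbc}>0$, then
\begin{equation}\label{eq:vamos}
\br{AB}\br{abc8}\leq4\,\br{Bac}\br{Ab8}.
\end{equation}
\end{lemma}

\begin{proof}
Write $A=\{a,a'\}$, $B=\{b,b'\}$ and $C=\{c,c'\}$. Each set in \eqref{eq:five} gives an equality case of Lemma~\ref{lem:three}:
\[
\begin{array}{cccc}
\text{zero}&\{u,v\}&\{i,j,k,l\}&\text{equality}\\[3pt]
AC&\{a,c\}&\{a',c',b,8\}&\br{Abc}\br{Ca8}=\br{Ac8}\br{Cab},\\[2pt]
BC&\{b,c\}&\{b',c',a,8\}&\br{Bac}\br{Cb8}=\br{Bc8}\br{Cab},\\[2pt]
AD&\{a,8\}&\{a',7,b,c\}&\br{Ab8}\br{Dac}=\br{Ac8}\br{Dab},\\[2pt]
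BD&\{b,8\}&\{b',7,a,c\}&\br{Ba8}\br{Dbc}=\br{Bc8}\br{Dab},\\[2pt]
CD&\{c,8\}&\{c',7,a,b\}&\br{Ca8}\br{Dbc}=\br{Cb8}\br{Dac}.
\end{array}
\]
Using the first and fourth equalities, then the second and third, and finally the fifth, we obtain
\begin{align*}
\br{Abc}\br{Ba8}\cdot\br{Ca8}\br{Dbc}
&=\br{Ac8}\br{Cab}\br{Bc8}\br{Dab}\\
&=\br{Bac}\br{Ab8}\cdot\br{Cb8}\br{Dac}\\
&=\br{Bac}\br{Ab8}\cdot\br{Ca8}\br{Dbc}.
\end{align*}
Thus $\br{Abc}\br{Ba8}=\br{Bac}\br{Ab8}$. Now \eqref{eq:three}, with $(u,v,i,j,k,l)=(a,b,a',b',c,8)$, gives
\[
\sqrt{\br{AB}\br{abc8}}\leq\sqrt{\br{Abc}\br{Ba8}}+\sqrt{\br{Ab8}\br{Bac}}=2\sqrt{\br{Bac}\br{Ab8}} .\qedhere
\]
\end{proof}

\subsection{The counterexample}

Let $\alpha=10^6$, $\beta=10^{-2}$ and $\delta=10^{-12}$. Define weights $w(T)\geq0$, for $T\subseteq\{1,\dots,7\}$, by
\begin{equation}\label{eq:def}
\sum_Tw(T)\prod_{j\in T}z_j=V(\alpha z_1,\alpha z_2,\beta z_3,\beta z_4,z_5,z_6,1+\delta z_7,1).
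\end{equation}
Let $Z=\sum_Tw(T)$, and let $\II^V$ be a vector with pmf $f^V=w/Z$.

To compute the weights, write $V=F_4+(z_7+z_8)F_3+z_7z_8F_2$. Here $F_4$, $F_3$ and $F_2$ enumerate subsets of $\{1,\dots,6\}$: those of size four other than $AC$ and $BC$, all those of size three, and those of size two other than $A$, $B$ and $C$. The right side of \eqref{eq:def} is
\[
F_4+(2+\delta z_7)F_3+(1+\delta z_7)F_2,
\]
with the first six variables rescaled. Table~\ref{tab:w} lists the nonzero weights of the sets that do not contain $7$. The sets that contain $7$ have size three or four, and their total weight is
\begin{equation}\label{eq:seven}
\sum_{T\ni7}w(T)=\delta\,(F_2+F_3)(\alpha,\alpha,\beta,\beta,1,1)<3 .
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
\toprule
$T$, size 2 & $ac$ & $ab$ & $bc$ &&&&\\
$w(T)$ & $\alpha$ & $\alpha\beta$ & $\beta$ &&&&\\
\midrule
$T$, size 3 & $Ac$ & $Ab$ & $Ca$ & $abc$ & $Ba$ & $Cb$ & $Bc$\\
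$w(T)$ & $2\alpha^2$ & $2\alpha^2\beta$ & $2\alpha$ & $2\alpha\beta$ & $2\alpha\beta^2$ & $2\beta$ & $2\beta^2$\\
\midrule
$T$, size 4 & $Abc$ & $AB$ & $Cab$ & $Bac$ &&&\\
$w(T)$ & $\alpha^2\beta$ & $\alpha^2\beta^2$ & $\alpha\beta$ & $\alpha\beta^2$ &&&\\
\bottomrule
\end{tabular}
\caption{\emph{Nonzero weights of the subsets of $\{1,\dots,6\}$. Each entry applies to every choice of $a\in A$, $b\in B$ and $c\in C$.}}
\label{tab:w}
\end{table}

\begin{theorem}\label{thm:main}
The vector $\II^V$ is strongly Rayleigh, and there is no $\Sigma$-countermonotonic Rayleigh vector $\JJ$ such that $\JJ\preceq_\Sigma\II^V$. In particular, no $\Sigma$-countermonotonic strongly Rayleigh vector lies below $\II^V$ in the supermodular order.
\end{theorem}

\begin{proof}
The polynomial in \eqref{eq:def} is obtained from $V$ by setting $z_8=1$ and composing with maps that preserve the upper half-plane. It is nonzero, hence stable.

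Suppose that $\JJ\preceq_\Sigma\II^V$ is $\Sigma$-countermonotonic and Rayleigh. Let $g$ be its pmf and put $v=Zg$. The sum of $\II^V$ takes the values $2,3,4$. The sets of size two have total weight
\[
L=4(\alpha+\alpha\beta+\beta)<5\alpha,
\]
whereas $w(AB)=100\alpha$. Therefore $3<E[S(\II^V)]<4$. By Theorem~\ref{thm:cmms}, $g$ is supported on sets of size three and four.

\medskip
\emph{Step 1: consequences of the order.} We claim that
\begin{align}
v(Q)&\leq w(Q) &&\text{if } |Q|=4,\label{eq:top}\\
w(T)\leq v(T)&\leq w(T)+\sum_{T'\subset T,\ |T'|=2}w(T') &&\text{if } |T|=3.\label{eq:mid}
\end{align}
The two upper bounds are Point 3 of Lemma~\ref{lem:order}. For the lower bound, consider
\[
\varphi(s,t)=(2-s-t)_++(s+t-4)_+-\mathbf 1\{(s,t)=(3,0)\}.
\]
A second difference of the first two terms at $x=(s,t)$ equals $1$ if $s+t\in\{1,3\}$, and $0$ otherwise. The last term contributes a negative amount only if $x=(3,0)$ or $x+e+e'=(3,0)$. In these cases it contributes $-1$, and $s+t\in\{1,3\}$. Hence $\varphi$ is directionally convex. Applying it to $(S_T,S_{T^c})$ gives $-g(T)\leq-f^V(T)$.

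\medskip
\emph{Step 2: the hypotheses of Lemma~\ref{lem:vamos}.} By \eqref{eq:top}, $\br{AC}=\br{BC}=0$. The sets $A\cup\{7\}$, $B\cup\{7\}$, $C\cup\{7\}$ and all their two-element subsets have weight zero. Thus \eqref{eq:mid} gives $\br{AD}=\br{BD}=\br{CD}=0$. Moreover, $v(Ca)\geq2\alpha>0$ and $v(bc7)\geq\delta\beta>0$, again by \eqref{eq:mid}. Lemma~\ref{lem:vamos} applies, and yields
\begin{equation}\label{eq:apply}
v(AB)\,v(abc)\leq4\,v(Bac)\,v(Ab)\qquad\text{for all }a,b,c.
\end{equation}

\medskip
\emph{Step 3: three of the four factors.} Since $E[S(\JJ)-3]=E[S(\II^V)-3]$, we have
\[
\sum_{|Q|=4}\big(w(Q)-v(Q)\big)=L.
\]
All terms are non-negative, so $v(AB)\geq w(AB)-L\geq95\alpha$. From \eqref{eq:top} and \eqref{eq:mid},
\[
v(Bac)\leq\alpha\beta^2=10^{-4}\alpha,\qquad v(Ab)\leq2\alpha^2\beta+2\alpha\beta\leq3\cdot10^4\alpha .
\]
It now follows from \eqref{eq:apply} that
\begin{equation}\label{eq:small}
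v(abc)\leq\frac{12}{95}\,\alpha\qquad\text{for all }a,b,c.
\end{equation}

\medskip
\emph{Step 4: the means.} Let $\ell(T)=3-|T\cap(A\cup C)|$. This function is affine, so it has the same expectation under $g$ and $f^V$. It is non-negative on the support of $w$, and $v(Q)=w(Q)=0$ for every set $Q$ of size four outside that support. By \eqref{eq:top},
\[
\sum_{|T|=3}(v-w)(T)\,\ell(T)=\sum_{|T|=2}w(T)\,\ell(T)+\sum_{|Q|=4}(w-v)(Q)\,\ell(Q)\geq4\alpha ,
\]
where we have kept only the four sets $ac$. The sets of size three with $\ell(T)>0$ are of three kinds.
\begin{itemize}
\item The sets that contain $7$. They have $\ell\leq3$. Since $E[J_7]=E[I^V_7]$, their total contribution is less than $9$, by \eqref{eq:seven}.
\item The eight sets contained in $A\cup B$ or in $B\cup C$. They have $\ell\leq2$ and, by \eqref{eq:mid}, $v-w\leq2\alpha\beta$. Their total contribution is at most $32\alpha\beta=0.32\alpha$.
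\item The eight sets $abc$. They have $\ell=1$.
\end{itemize}
Hence $\sum_{a,b,c}v(abc)\geq3.68\alpha-9>3\alpha$, and $v(abc)>3\alpha/8$ for some $a,b,c$. This contradicts \eqref{eq:small}.
\end{proof}

\begin{remark}
A $\Sigma$-countermonotonic lower bound has to remove all the mass on sets of size two. Most of it lies on the sets $ac$, and preserving the means sends a comparable amount to the sets $abc$. Their weight is thereby multiplied by a factor of order $1/\beta$, while the other three factors of \eqref{eq:apply} cannot compensate. The seventh component has a very small mean. Its role is to impose the last three conditions in \eqref{eq:five}.
\end{remark}

\subsection{Minimality and robustness}

\begin{corollary}\label{cor:minimal}
There is a strongly Rayleigh pmf in dimension seven that is minimal for $\preceq_{sm}$ among the strongly Rayleigh pmfs of its Fr\'echet class, and whose sum takes each of the values $2,3,4$.
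\end{corollary}

\begin{proof}
The strongly Rayleigh pmfs $g\preceq_{sm}f^V$ form a non-empty compact set. Choose one that minimizes $E[S^2]$. Since $S^2$ is strictly supermodular, it is minimal by Lemma~\ref{lem:strict}. Its sum takes values in $\{2,3,4\}$ by Lemma~\ref{lem:order}. By Theorem~\ref{thm:main} it takes both values $2$ and $4$, and by (R2) it also takes the value $3$.
\end{proof}

The pmf $f^V$ has many zeros and very unequal means, but neither feature is necessary. Call a strongly Rayleigh pmf \emph{obstructed} if it has no $\Sigma$-countermonotonic Rayleigh lower bound for $\preceq_\Sigma$.

\begin{corollary}\label{cor:robust}
The following statements hold.
\begin{enumerate}
\item The obstructed pmfs form a relatively open subset of the strongly Rayleigh pmfs. For every $d\geq7$, some of them have full support.
\item For every $d\geq8$, there is an obstructed pmf with $\pp\in(0,1)^d$ and $p_\bullet=4$.
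\item For all but finitely many $p\in(0,1)$, there is a dimension $d$ such that $\BBB_d(p,\dots,p)$ contains an obstructed pmf.
\end{enumerate}
\end{corollary}

\begin{proof}
1. The $\Sigma$-countermonotonic Rayleigh pmfs form a compact set and the relation $\preceq_\Sigma$ is closed. This proves openness. Appending components equal to zero to $\II^V$ gives an obstructed vector in any dimension $d\geq7$. Now flip each component independently with a small probability $\varepsilon>0$. The new pmf has full support, and its pgf is obtained by the substitutions
\[
z_j\longmapsto\frac{\varepsilon+(1-\varepsilon)z_j}{1-\varepsilon+\varepsilon z_j},
\]
followed by multiplication by the denominators. These maps preserve the upper half-plane, so the new pmf is strongly Rayleigh. It is obstructed when $\varepsilon$ is small.

2. Append to $\II^V$ an independent vector of $d-7$ mutually exclusive components, with positive means that add up to $4-E[S(\II^V)]\in(0,1)$. Its pgf is linear with positive coefficients, so the whole vector is strongly Rayleigh. Let $\JJ$ be a $\Sigma$-countermonotonic Rayleigh lower bound. Then $S(\JJ)=4$ and, by Lemma~\ref{lem:order}, its last $d-7$ components have sum at most one. Its first seven components therefore form a $\Sigma$-countermonotonic Rayleigh lower bound of $\II^V$, which is impossible.

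3. Let $f$ be an obstructed pmf with full support in dimension seven. The pmfs proportional to $f(T)\exp(\sum_{j\in T}\theta_j)$ are strongly Rayleigh, and they are obstructed for $\theta$ near zero. The Jacobian of their mean vector at $\theta=0$ is the covariance matrix of $f$, which is nonsingular. Hence the mean vectors of obstructed pmfs contain an open cube of some side $\eta>0$.

Suppose that $p$ is irrational, or rational with reduced denominator larger than $1/\eta$. This excludes finitely many values. There are positive integers $k_1,\dots,k_7$ such that the vector of fractional parts of $k_1p,\dots,k_7p$ lies in the cube. Let $\II$ be an obstructed vector with these means, and let $n_j=\lfloor k_jp\rfloor\leq k_j-1$. Given $\II$, place $n_j+I_j$ ones uniformly at random in a block of $k_j$ components, independently for $j=1,\dots,7$. The resulting vector $\widetilde{\II}$ has all means equal to $p$. Its pgf is the polarization of $\PPP_{\II}(\zz)\prod_jz_j^{n_j}$, which is stable by Corollary 4.7 of \cite{bbl}.

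Let $\widetilde{\JJ}\preceq_\Sigma\widetilde{\II}$ be $\Sigma$-countermonotonic and Rayleigh. By Lemma~\ref{lem:order}, its $j$th block sum equals $n_j+J_j$ with $J_j\in\{0,1\}$. The vector $\JJ$ is $\Sigma$-countermonotonic. It satisfies $\JJ\preceq_\Sigma\II$, since directional convexity is invariant under translations. Finally, $\PPP_{\JJ}$ is obtained from $\PPP_{\widetilde{\JJ}}$ by identifying the variables in each block and dividing by a monomial. For $i\neq j$, the derivative $\partial_i\partial_j\log\PPP_{\JJ}$ is thus a sum of non-positive terms, so $\JJ$ is Rayleigh. This contradicts the choice of $\II$.
\end{proof}

\section{Dependence ordering in the determinantal class}\label{sec:det}

A kernel is a Hermitian matrix $K$ with $0\leq K\leq\Id$. The vector $\II$ is determinantal with kernel $K$ if $\PP(\II\supseteq T)=\det K_T$ for every $T$, where $K_T$ is the principal submatrix. Equivalently, its pgf is
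\[
\PPP_K(\zz)=\det\big(\Id+(\operatorname{diag}(\zz)-\Id)K\big).
\]
Such vectors are strongly Rayleigh \cite{bbl}. We prove that none of them is obstructed.

Write $K=\sum_{k=1}^d\lambda_kv_kv_k^*$ with $v_1,\dots,v_d$ orthonormal, and put $K(\xx)=\sum_kx_kv_kv_k^*$. Given a Bernoulli vector $\xxi$ with means $\lambda_1,\dots,\lambda_d$, let $\JJ^{\xxi}$ be a vector that, conditionally on $\xxi$, is determinantal with the projection kernel $K(\xxi)$. The polynomial $\PPP_{K(\xx)}$ is affine in each $x_k$. Hence, if $\xxi$ has independent components, $\JJ^{\xxi}$ is determinantal with kernel $K$. This is Theorem 7 of \cite{hkpv}. We replace independence by extremal negative dependence.

\begin{theorem}\label{thm:det}
Let $\II\in\BBB_d(\pp)$ be determinantal with Hermitian kernel $K$. Let $\xxi$ be a strongly Rayleigh and $\Sigma$-countermonotonic vector whose means are the eigenvalues of $K$, for example the one of maximum entropy. Then $\JJ^{\xxi}$ is strongly Rayleigh, it belongs to $\BBB_d^\Sigma(\pp)$, and $\JJ^{\xxi}\preceq_\Sigma\II$.
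\end{theorem}

The proof relies on the following lemma. Fix disjoint sets $\Lambda,\Lambda'$ and a directionally convex $\varphi$. For a kernel $M$, let $\Phi(M)$ be the expectation of $\varphi(S_\Lambda,S_{\Lambda'})$ under the determinantal distribution with kernel $M$.

\begin{lemma}\label{lem:two}
If $M$ and $M+uu^*+vv^*$ are kernels, then
\[
\Phi(M+uu^*+vv^*)-\Phi(M+uu^*)-\Phi(M+vv^*)+\Phi(M)\geq0 .
\]
\end{lemma}

\begin{proof}
Passing to principal submatrices, we may assume that $\Lambda\cup\Lambda'$ is the set of all coordinates. Let $\Pi$ be the coordinate projection onto $\Lambda$, and let
\[
U=(s-1)\Pi+(t-1)(\Id-\Pi).
\]
The joint pgf of $(S_\Lambda,S_{\Lambda'})$ is $G_M(s,t)=\det(\Id+UM)$. For any matrix $M$, define
\[
\mathcal D(M)=G_{M+uu^*+vv^*}-G_{M+uu^*}-G_{M+vv^*}+G_M .
\]
Let $\mathcal C$ be the convex cone of polynomials of the form
\[
(s-1)^2c_1(s,t)+(s-1)(t-1)c_2(s,t)+(t-1)^2c_3(s,t),
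\]
where $c_1,c_2,c_3$ have non-negative coefficients. The linear functional $s^it^j\mapsto\varphi(i,j)$ is non-negative on $\mathcal C$, so it suffices to prove $\mathcal D(M)\in\mathcal C$.

\medskip
\emph{Step 1: reduction to projections.} Let $W$ be the matrix with columns $u,v$. The polynomial $G_{M+xuu^*+yvv^*}$ is affine in $x$ and in $y$, and $\mathcal D(M)$ is its coefficient of $xy$. By the matrix determinant lemma and the Schur complement formula,
\begin{equation}\label{eq:border}
\mathcal D(M)=G_M\cdot\det\big(W^*(\Id+UM)^{-1}UW\big)=\det\begin{pmatrix}\Id+UM&UW\\W^*&0\end{pmatrix}.
\end{equation}
The middle expression requires $G_M\neq0$, and the equality of the other two is a polynomial identity. Column and row operations in the last determinant show that $\mathcal D(M)$ is unchanged when a matrix of the form $WN+N'W^*$ is added to $M$.

Let $Q$ be the orthogonal projection onto $\{u,v\}^\perp$. The matrix $M-QMQ=(\Id-Q)M+QM(\Id-Q)$ has this form, so $\mathcal D(M)=\mathcal D(QMQ)$. The nonzero eigenvalues of $QMQ$ lie in $(0,1]$, their eigenvectors are orthogonal to $u$ and $v$, and $\mathcal D$ is affine in each of these eigenvalues. Therefore $\mathcal D(M)$ is a convex combination of polynomials $\mathcal D(P)$, where $P$ is an orthogonal projection with $PW=0$.

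\medskip
\emph{Step 2: projections.} Fix such a $P$, and let $s,t>0$. By Jordan's lemma on two orthogonal projections, the space is an orthogonal sum of blocks of dimension one or two that are invariant under $P$ and $\Pi$. On a block of dimension two, both projections have rank one. Let $\gamma_k$ be the determinant of $\Id+UP$ on the $k$th block. If $P$ vanishes there, then $\gamma_k=1$. Otherwise,
\[
\gamma_k=\theta_ks+(1-\theta_k)t,
\]
where $\theta_k=\|\Pi p_k\|^2\in[0,1]$ and $p_k$ is a unit vector spanning the range of $P$ in that block.

Each block meets $\ker P$ in at most a line. When it does, let $e_k$ be a unit vector on that line, and let $r_k=e_k^*(\Id+UP)^{-1}Ue_k$. By the matrix determinant lemma, $\gamma_k(1+r_k)$ is the determinant of $\Id+U(P+e_ke_k^*)$ on the block. There $P+e_ke_k^*$ is the identity, so this determinant is $s$ or $t$ in dimension one, and $st$ in dimension two. Thus $\gamma_kr_k$ is one of
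\begin{equation}\label{eq:first}
s-1,\qquad t-1,\qquad (1-\theta_k)\,t\,(s-1)+\theta_k\,s\,(t-1).
\end{equation}
The vectors $e_k$ form an orthonormal basis of $\ker P$, which contains $u$ and $v$. The matrix $(\Id+UP)^{-1}U$ preserves the blocks, so its compression to $\ker P$ is diagonal with entries $r_k$. By \eqref{eq:border} and the Cauchy--Binet formula,
\[
\mathcal D(P)=\sum_{k<l}\big|(e_k^*u)(e_l^*v)-(e_l^*u)(e_k^*v)\big|^2\,(\gamma_kr_k)(\gamma_lr_l)\prod_{h\neq k,l}\gamma_h ,
\]
where $k$ and $l$ run over the blocks that meet $\ker P$, and $h$ runs over all the other blocks. By \eqref{eq:first}, every term belongs to $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We have $E[J^{\xxi}_j]=E[K(\xxi)_{jj}]=K_{jj}=p_j$. A determinantal vector with a projection kernel has sum equal to the rank, so $S(\JJ^{\xxi})=S(\xxi)$. Hence $\JJ^{\xxi}\in\BBB_d^\Sigma(\pp)$.

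By Lemma~\ref{lem:two}, the function $\xx\mapsto\Phi(K(\xx))$ is supermodular on $\{0,1\}^d$. By (R1), $\xxi$ is NA, so $\xxi\preceq_{sm}\xxi^\perp$, where $\xxi^\perp$ has independent components and the same means. Therefore
\[
E[\Phi(K(\xxi))]\leq E[\Phi(K(\xxi^\perp))]=\Phi(K).
\]
Since $\Lambda$, $\Lambda'$ and $\varphi$ are arbitrary, $\JJ^{\xxi}\preceq_\Sigma\II$.

It remains to prove stability, for which we follow the argument for the minor lift in \cite{bksss}. Let $O$ be the unitary matrix with columns $v_1,\dots,v_d$, and let $N(\zz)=O^*\operatorname{diag}(\zz)O$. By Sylvester's identity, $\PPP_{K(\xx)}(\zz)=\det N(\zz)_T$ when $\xx$ is the indicator of $T$. Thus
\[
\PPP_{\JJ^{\xxi}}(\zz)=\sum_T\PP(\xxi=T)\det N(\zz)_T .
\]
This is the coefficient of $y_1\cdots y_d$ in
\[
\PPP_{\xxi}(\yy)\,\det\big(N(\zz)+\operatorname{diag}(\yy)\big).
\]
The first factor is stable by assumption. The second is stable in $(\zz,\yy)$, because a matrix with positive definite imaginary part is invertible. The coefficient is obtained by differentiating once in each $y_k$ and setting $\yy=0$, so it is stable or zero. It equals one at $\zz=(1,\dots,1)$, and hence it is stable.
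\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:det} concern the same order $\preceq_\Sigma$, and together they separate determinantal from strongly Rayleigh distributions. We do not know whether Theorem~\ref{thm:det} holds for the full supermodular order. We also do not know whether seven is the smallest dimension of a counterexample, or whether the sum of a minimal strongly Rayleigh vector can take more than three values.
\end{remark}

\end{document}
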